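# Logarithmic rates for pseudo-likelihood and the choice of a divergence in Clayton's copula model

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Bouzebda and Keziou compute rank-based $\phi$-divergence estimates on a parameter space enlarged beyond independence. We study these estimates when the true parameter lies in the added part, for the $d$-dimensional Clayton family. The maximum pseudo-likelihood estimate is then never $\sqrt n$-consistent, even where the Fisher information is finite. Its error, multiplied by $\log n$, has an explicit limit law, with an atom at zero if and only if the parameter exceeds $-1/(d+1)$. We characterize the divergences which do better, and prove asymptotic normality for smooth ones above this threshold.*

## 1. Introduction and motivations

A semiparametric copula model specifies the dependence up to a parameter and leaves the margins free. The standard estimate in such a model maximizes the likelihood evaluated at the normalized ranks. This maximum pseudo-likelihood (MPL) estimate is asymptotically normal under the conditions of Genest, Ghoudi and Rivest (1995) or Tsukahara (2005).

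Bouzebda and Keziou (2010) embed it in a class of estimates built from the dual representation of $\phi$-divergences. Since independence often lies on the boundary of the parameter space $\Theta$, they maximize over a larger set $\Theta_e$. For the Gumbel family, the added values give signed measures. For the Clayton family, which they list with $\Theta=(0,\infty)$, the formula
$$\mathbf C_\theta(\mathbf u)=\Big(\sum_{j=1}^d u_j^{-\theta}-d+1\Big)_+^{-1/\theta},\qquad \mathbf C_0(\mathbf u)=\prod_{j=1}^d u_j,\tag{1.1}$$
defines an absolutely continuous copula for every $\theta>-1/(d-1)$; see Genest and MacKay (1986) and McNeil and Nešlehová (2009). The true value $\theta_T$ may therefore be one of the added values. What do the estimates do in that case, and does the choice of $\phi$ matter?

We show that $\phi$ determines the rate of convergence. For every $\theta_T<0$, the exact rate of the MPL estimate is $1/\log n$. When the search interval extends below $-1/d$, a divergence gives a faster rate if and only if $\phi(0)$ is finite and the graph of $\phi$ has an asymptote at $+\infty$. The slow rate is a defect of the method, since inversion of Kendall's tau, $\theta/(\theta+2)$, is $\sqrt n$-consistent throughout.

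For $\theta<0$ the support of (1.1) depends on $\theta$. In parametric problems, a moving boundary leaves the rate at $\sqrt n$ or improves it; see Woodroofe (1972) and Smith (1985). Our threshold $-1/(d+1)$ corresponds to their threshold for finite Fisher information, but with ranks the boundary slows the estimate down on both sides of it.

The rank-based theory cited above assumes smoothness on the whole open cube, and so does its extension to residuals by Omelka, Hudecová and Neumeyer (2019). The small-sample study of Dias (2022) sets the negative Clayton range aside. The discrepancy estimates of Alquier et al. (2020), Eguchi and Kato (2025), and Okhrin and Zografos (2026) use kernels or distribution functions in place of densities. We know of no earlier limit theorem for the MPL estimate in a model with moving support.

Section 2 defines the estimates, Section 3 states the results, and Section 4 gives consequences for inference. The proofs are collected in the Appendix.

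## 2. The inference procedure on the enlarged space

Let $d\ge2$ and $I=(0,1)^d$. We observe $n$ independent vectors with continuous margins and copula $\mathbf C_{\theta_T}$, where
$$-1/(d-1)<\theta_T<0 .$$
Let $U_1,\dots,U_n\in I$ be their marginal probability transforms, with common law $P$. Let $\widehat U_{ij}$ be the rank of $U_{ij}$ in the $j$th coordinate, divided by $n+1$. We write $P_n$ and $\widehat P_n$ for the empirical measures of the $U_i$ and of the $\widehat U_i$.

Where $\mathbf C_\theta>0$, the density of (1.1) is
$$\mathbf c_\theta(\mathbf u)=\prod_{j=1}^{d-1}(1+j\theta)\,\prod_{j=1}^d u_j^{-\theta-1}\;\mathbf C_\theta(\mathbf u)^{1+d\theta}.$$
It is zero where $\sum u_j^{-\theta}<d-1$. On the surface $\sum u_j^{-\theta}=d-1$ we take the limit from inside the support, which is $+\infty$ when $\theta<-1/d$.

Let $\phi$ be of class $C^2$ on $(0,\infty)$, with $\phi''>0$ and $\phi(1)=0$. Put
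$$g(y)=\phi(1/y)-\frac{\phi'(1/y)}y,\qquad G(y)=-\phi'(1/y).$$
Then $g'>0$ and $G'(y)=yg'(y)$. We extend both functions to $[0,\infty]$ by their limits. The criterion of Bouzebda and Keziou is
$$M_n(\theta)=\widehat P_n\,g(\mathbf c_\theta)-\int_I G(\mathbf c_\theta)\,d\mathbf u,\qquad \theta\in\Theta_e=\Big\{\theta:\int_I|G(\mathbf c_\theta)|\,d\mathbf u<\infty\Big\}.\tag{2.1}$$
A sum containing a term $-\infty$ is set equal to $-\infty$.

Fix any compact interval $K\subset(-1/(d-1),\infty)$ with $\theta_T$ in its interior, and assume

**(C.1)** $K\subset\Theta_e$.

This forces $G(0)>-\infty$. By Fatou's lemma, $M_n$ is then upper semicontinuous on $K$. We denote by $\widehat\theta_n$ any measurable maximizer over $K$.

The number $g(1/x)$ is the intercept of the tangent to $\phi$ at $x$. Hence $g(\infty)=\phi(0+)$, and $g(0)$ is finite exactly when the graph of $\phi$ has an asymptote at $+\infty$. If $g$ is bounded, then $G$ grows at most linearly and (C.1) holds.

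### 2.1. Examples

* For $\phi(x)=-\log x+x-1$, we have $g=\log$ and $G(y)=y-1$. This gives the MPL estimate, which we denote by $\widetilde\theta_n$.
* The power divergence of index $\gamma\ne0$ has $g(y)=(1-y^{-\gamma})/\gamma$, which is never bounded. For $\gamma\ge1$, which includes the Kullback–Leibler and $\chi^2$ divergences, $G(0)=-\infty$. Then $\Theta_e$ contains no point of $(-1/(d-1),0)$.
* Le Cam's divergence, $\phi(x)=(x-1)^2/(x+1)$, has the bounded function $g(y)=1-4/(1+y)^2$.

## 3. Rates and limit laws of the estimates

Put
$$a=-\theta_T,\qquad \kappa=1/a-d+1>0 .$$
Thus $\kappa>2$ if and only if $\theta_T>-1/(d+1)$. For $j=1,\dots,d$, let $\Gamma_{j1}<\Gamma_{j2}<\cdots$ be the points of a unit-rate Poisson process on $(0,\infty)$. Let $\beta_{jk}$ be Beta$(d-1,\kappa)$ variables. All these processes and variables are independent. Define
$$Z=\max_{1\le j\le d}\ \sup_{k\ge1}\Big\{a\log\frac{\Gamma_{jk}}k+\log \beta_{jk}\Big\},\qquad p=\Pr(Z>0).\tag{3.1}$$
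Since $\Gamma_{jk}/k\to1$ and $\limsup_k\beta_{jk}=1$, we have $0\le Z<\infty$ almost surely.

For asymptotic normality we use the following condition, which holds for the MPL estimate and for Le Cam's divergence.

**(C.2)** The function $f(x)=g(e^x)$ has bounded continuous derivatives of orders $1$, $2$ and $3$.

On the interior of the support of $P$, let $\psi=\partial_\theta g(\mathbf c_\theta)$. Here and in the next formula, $\theta=\theta_T$. Set
$$S=\int f'(\log\mathbf c_\theta)(\partial_\theta\log\mathbf c_\theta)^2\,dP,\qquad W_j(t)=\int\big(\mathbb 1_{\{t\le u_j\}}-u_j\big)\,\partial_j\psi(\mathbf u)\,dP(\mathbf u),$$
where $\partial_j=\partial/\partial u_j$. The usual sandwich variance is
$$\Xi_\phi=S^{-2}\,\mathrm{Var}_P\Big[\psi(\mathbf u)+\sum_{j=1}^dW_j(u_j)\Big].$$
We shall see that it is finite under (C.2) when $\kappa>2$.

**Theorem 3.1.** *The MPL estimate has the following properties.*

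1. *$(\log n)(\widetilde\theta_n-\theta_T)$ converges in distribution to $Z$.*
2. *If $\theta_T\le-1/(d+1)$, then $p=1$. If $-1/(d+1)<\theta_T<0$, then $0<p<1$.*
3. *In the latter case, let $E_n$ be the event that the pseudo-likelihood is positive at $\theta_T$. Then $\Pr(E_n)\to1-p$. Conditionally on $E_n$, the variable $\sqrt n(\widetilde\theta_n-\theta_T)$ converges in distribution to $\mathcal N(0,\Xi_\phi)$. Conditionally on the complement, it tends to $+\infty$ in probability.*

**Theorem 3.2.** *Assume (C.1).*

1. *If $g(0)=-\infty$, then $\liminf_n\Pr\{(\log n)(\widehat\theta_n-\theta_T)>z\}\ge\Pr(Z>z)$ for every $z$.*
2. *If $g(0)>-\infty$, $g(\infty)=\infty$ and $\min K<-1/d$, then some sequence of maximizers converges in probability to $\min K$.*
3. *If $g$ is bounded, then $\widehat\theta_n-\theta_T=O_P(n^{-\eta})$ for some $\eta>0$.*
4. *If $g$ is bounded, (C.2) holds and $\theta_T>-1/(d+1)$, then $\sqrt n(\widehat\theta_n-\theta_T)$ converges in distribution to $\mathcal N(0,\Xi_\phi)$.*

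*In particular, when $\min K<-1/d$, every sequence of maximizers has error $o_P(1/\log n)$ if and only if $g$ is bounded.*

**Remark 3.3.** The rate comes from the corners of the support. Near $u_j=0$, the support is the cusp $\sum_{l\ne j}(1-u_l^a)<u_j^a$. Ranking replaces the $k$th smallest value of $u_j$, about $\Gamma_{jk}/n$, by $k/(n+1)$. This multiplies the right-hand side by a factor which does not tend to one, and it may push the observation out of the support. Decreasing $a$ by $z/\log n$ multiplies the same quantity by about $e^z$. The variable $Z$ is the smallest correction which brings all observations back.

**Remark 3.4.** The lower bound in Theorem 3.2(1) holds for any estimate at which the pseudo-likelihood is nonzero. Choosing a local maximizer therefore does not help. For $\theta_T<-1/d$, the pseudo-likelihood is unbounded with probability tending to one, and $\widetilde\theta_n$ is the point where it becomes infinite.

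## 4. Consequences for tests and confidence intervals

**Corollary 4.1.**

1. *The pseudo-likelihood ratio statistic for the true hypothesis $\theta=\theta_T$ is infinite with limiting probability at least $p$. The test has asymptotic size at least $p$, whatever finite critical values are used.*
2. *If $\theta_T\le-1/(d+1)$, any interval which contains $\widetilde\theta_n$ and has length $o_P(1/\log n)$ covers $\theta_T$ with probability tending to zero.*

Part (1) follows from Theorem 3.1(3) when $\kappa>2$, and from Lemma 6.2 and $p=1$ otherwise. Part (2) follows from Theorem 3.1(1) and (2).

In dimension two, the condition $\theta_T\le-1/3$ means that Kendall's tau is at most $-1/5$. Moderate negative dependence is thus enough to give the usual intervals, of length of order $n^{-1/2}$, zero limiting coverage.

## 5. Concluding remarks

In regular models, the choice of $\phi$ changes the asymptotic variance. On the enlarged Clayton model it changes the rate, and no power divergence meets the criterion of Theorem 3.2. Bounded substitutes for the logarithm are familiar from $\rho$-estimation (Baraud, Birgé and Sart, 2017). Here they are needed in a correctly specified model, because of the errors made by ranking. We have not determined the exact polynomial rate for bounded $g$ when $\theta_T\le-1/(d+1)$.

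## 6. Appendix

We use $b=-\theta$ as the parameter, so that the true value is $a\in(0,1)$. The symbols $\mathbf c_b$, $\mathbf C_b$, $M_n(b)$, $K$, $\widehat b$ and $\widetilde b$ refer to this parametrization. It changes the signs of $\psi$ and $W_j$, but not $\Xi_\phi$. We put $L=\log n$. The positive constants $C$, $c$ and $\eta$ may change from line to line.

For $\mathbf u\in I$ and $b>0$, let
$$t_j=-\log u_j,\quad m=\min_ju_j,\quad \lambda=1+|\log m|,\quad s_b=\sum_ju_j^b-d+1,\quad r=s_a/m^a .$$
The function $b\mapsto s_b(\mathbf u)$ is strictly decreasing, with a unique zero $\tau(\mathbf u)$. Put
$$b_n=\min_i\tau(\widehat U_i),\qquad m_i=m(U_i).$$
With $A(b)=\prod_{j=1}^{d-1}(1-jb)$, we have on the support
$$\ell_b:=\log\mathbf c_b=\log A(b)+(1-b)\sum_jt_j+(1-db)\log\mathbf C_b .\tag{6.1}$$
Here $\mathbf C_b=s_b^{1/b}$ for $b>0$. We recall that $\mathbf C_b(\mathbf u)$ is nonincreasing in $b$.

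A change of variables shows that $(1-u_1^a,\dots,1-u_d^a,s_a)$ has the Dirichlet$(1,\dots,1,\kappa)$ law under $P$. Consequently, for each $j$,
$$B_j:=1-s_a/u_j^a\ \text{ is Beta}(d-1,\kappa)\text{ and is independent of }u_j .\tag{6.2}$$
Moreover $r=\max_j(1-B_j)\le1$, and $P(1-B_j\le x)\asymp x^\kappa$ on $[0,1]$.

If $s_a(\mathbf u)>0$, then $1-u_j^a<m^a$ for all coordinates but one smallest. For these coordinates,
$$u_j^a\ge1/2,\qquad 1-u_j\le m^a/a,\qquad u_j^at_j\le m^a/a .\tag{6.3}$$

**Lemma 6.1.** *Let $0<\nu<1/2$ and $\varepsilon>0$. There is $C$ such that the following holds with probability at least $1-\varepsilon$. For all $i,j$ and all $\mathbf v$ in the segment $[U_i,\widehat U_i]$, the ratios $v_j/U_{ij}$ and $(1-v_j)/(1-U_{ij})$ lie in $[1/C,C]$, and*
$$|\widehat U_{ij}-U_{ij}|\le Cn^{-\nu}\{U_{ij}(1-U_{ij})\}^{1-\nu},\qquad |s_a(\mathbf v)-s_a(U_i)|\le Cm_i^a(nm_i)^{-\nu}.\tag{6.4}$$

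**Proof.** The order statistics of one coordinate are jointly distributed as $\Gamma_k/\Gamma_{n+1}$, for a unit-rate Poisson process $(\Gamma_k)$. Almost surely, $\inf_k\Gamma_k/k>0$ and $\sup_kk^\nu|\Gamma_k/k-1|<\infty$. Together with the symmetry $u\mapsto1-u$, this gives the ratio bounds and the first inequality. Hence
$$|v_j^a-U_{ij}^a|\le Cn^{-\nu}U_{ij}^{a-\nu}(1-U_{ij})^{1-\nu}.$$
For the smallest coordinate, this is at most $Cm_i^a(nm_i)^{-\nu}$. For the others, (6.3) bounds it by $Cn^{-\nu}m_i^{a(1-\nu)}$, which suffices since $a<1$. ∎

Given $R>0$, call $i$ a *corner index* if $nm_i\le R$. For large $n$, (6.3) shows that such an index has exactly one coordinate $j$ with $nU_{ij}\le R$. If $k$ is the rank of that coordinate, put
$$z_i=a\log(nU_{ij}/k)+\log B_j(U_i).$$
Let $Z_{n,R}$ be the largest of these numbers, with $\max\emptyset=-\infty$.

The number of corner indices is binomial with parameters $n$ and $dR/n$. By (6.2), their marks $(j,nU_{ij},B_j(U_i))$ are independent, with a product law which does not depend on $n$. Hence the $z_i$ converge jointly in law to the terms of (3.1) with $\Gamma_{jk}\le R$. In particular, $Z_{n,R}$ converges in law to the maximum $Z_R$ of these terms. The terms have no atoms, and $Z_R\uparrow Z$ as $R\to\infty$.

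**Lemma 6.2.**

1. *For fixed $R$, uniformly over the corner indices,*
$$L\{a-\tau(\widehat U_i)\}=z_i+o_P(1),\qquad r(\widehat U_i)=1-e^{z_i}+o_P(1).$$
2. *$L(a-b_n)$ converges in distribution to $Z$.*
3. *Let $\kappa>2$ and $\varepsilon>0$. There is $c>0$ such that, for all large $R$, with probability at least $1-\varepsilon$, every non-corner index satisfies $r(\mathbf v)\ge c\,r(U_i)$ for all $\mathbf v\in[U_i,\widehat U_i]$.*

**Proof.** (1) Fix $z\in\mathbb R$ and put $b=a-z/L$. Let $i$ be a corner index, with $j$ and $k$ as above. For $l\ne j$, (6.3) and (6.4) give $1-U_{il}=O(n^{-a})$ and $\widehat U_{il}-U_{il}=o_P(n^{-a})$. Therefore
$$\sum_{l\ne j}(1-\widehat U_{il}^{\,b})=\sum_{l\ne j}(1-U_{il}^a)+o_P(n^{-a})=U_{ij}^aB_j(U_i)+o_P(n^{-a}).$$
Also $n^a\{k/(n+1)\}^b\to k^ae^z$ for each $k$. Thus
$$n^as_b(\widehat U_i)=k^a(e^z-e^{z_i})+o_P(1).$$
The first assertion follows by monotonicity in $z$, and the second by taking $z=0$.

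(2) By (1),
$$\limsup_n\Pr\{L(a-b_n)<z\}\le\inf_R\Pr(Z_R<z)\le\Pr(Z\le z).$$
Now let $z>0$, put $b=a-z/L$, and work on the event of Lemma 6.1. We show that $s_b(\widehat U_i)>0$ for all non-corner indices when $R$ and $n$ are large.

Write $\widehat m=m(\widehat U_i)$. If $\widehat m^a\ge1-1/(2d)$, then $s_b(\widehat U_i)\ge1/2$. Otherwise $|\log\widehat m|\ge c\lambda(U_i)$, since $\widehat m\asymp m_i$. We always have $s_b(\widehat U_i)-s_a(\widehat U_i)\ge(a-b)\widehat m^a|\log\widehat m|$. With (6.4) and $s_a(U_i)>0$, this gives
$$s_b(\widehat U_i)/m_i^a\ge cz\lambda(U_i)/L-C(nm_i)^{-\nu}.$$
If $R/n<m_i\le n^{-1/2}$, the right-hand side is at least $cz/2-CR^{-\nu}$. If $m_i>n^{-1/2}$, it is at least $cz/L-Cn^{-\nu/2}$. Both bounds are positive for large $R$ and $n$.

It follows that $\liminf_n\Pr\{L(a-b_n)<z\}\ge\Pr(Z<z)$. This is trivial for $z\le0$, so (2) is proved.

(3) Choose $\nu<1/2$ with $\nu\kappa>1$. On the event of Lemma 6.1, $s_a(\mathbf v)\ge s_a(U_i)/2$ on the whole segment unless $r(U_i)\le2C(nm_i)^{-\nu}$. By (6.2), the expected number of non-corner indices satisfying this last inequality is $O(\int_R^\infty x^{-\nu\kappa}dx)$. This tends to zero as $R\to\infty$. Finally, $m(\mathbf v)\asymp m_i$. ∎

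**Lemma 6.3.** *For some $\eta>0$,*
$$\sup_{b\in K,\ y\ge0}\big|\widehat P_n(\mathbf c_b>y)-P(\mathbf c_b>y)\big|=O_P(n^{-\eta}).$$

**Proof.** Consider the sets $D=\{\mathbf u\in I:\mathbf c_b(\mathbf u)>y\}$, their boundaries $\partial D$ in $\mathbb R^d$, and the $\varepsilon$-neighborhoods of these boundaries. These are definable families in the real exponential field, which is o-minimal (Wilkie, 1996). We use three consequences (van den Dries, 1998, Chapters 3–5):

* the families are Vapnik–Chervonenkis classes;
* each $\partial D$ is Lebesgue null;
* the intersections of the sets $\partial D$ with affine subspaces have a uniformly bounded number of connected components.

The following counting argument is Vitushkin's; see Yomdin and Comte (2004). Take a grid of mesh $\varepsilon$ with no vertex on $\partial D$. If a closed cube meets $\partial D$, choose a face of least dimension $k\ge1$ which meets it. The relative interior of this face contains a whole component of the intersection of $\partial D$ with the $k$-plane of the face. Only $O(\varepsilon^{k-d})$ such planes meet $[0,1]^d$, and each face belongs to at most $2^d$ cubes. So $O(\varepsilon^{1-d})$ cubes meet $\partial D$, and its $\varepsilon$-neighborhood has volume $O(\varepsilon)$, uniformly in $D$.

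Under $P$, the variables $u_j$ and $s_a$ have negative moments of small order. Hence $\mathbf c_a\in L^q(I)$ for some $q>1$. By Hölder's inequality, the neighborhood has $P$-measure $O(\varepsilon^{1-1/q})$.

Take $\varepsilon=n^{-1/3}$. With probability tending to one, $|\widehat U_i-U_i|<\varepsilon$ for all $i$. Then $|\widehat P_n(D)-P_n(D)|$ is at most the $P_n$-measure of the neighborhood. Since $P_n-P=O_P(n^{-1/2})$ uniformly on a Vapnik–Chervonenkis class, the lemma follows. ∎

Let $M(b)$ be the criterion (2.1) with $P$ in place of $\widehat P_n$. By (6.1) and the monotonicity of $\mathbf C_b$, on the support of $P$,
$$\sup_{b\in K,\ b\le a}|\ell_b|\le C(\lambda+|\log s_a|).\tag{6.5}$$
This envelope has exponential tails under $P$. In particular, for $g=\log$, the function $M$ is continuous on $K\cap(-\infty,a]$.

**Lemma 6.4.**

1. *We have $M(a)-M(b)\ge c(a-b)^2$ for all $b\in K$ if $g$ is bounded, and for $b\in K$, $b\le a$, if $g=\log$.*
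2. *If $g=\log$ and $\kappa\ge1$, then $M'(b)\ge c(a-b)$ for $b<a$ close to $a$.*

**Proof.** (1) Since $G'(y)=yg'(y)$,
$$M(a)-M(b)=\int_I\int_{\mathbf c_b}^{\mathbf c_a}(\mathbf c_a-y)g'(y)\,dy\,d\mathbf u,$$
and the inner integral is nonnegative. Near $(1,\dots,1)$, the density is positive and smooth in $(b,\mathbf u)$. Also $\partial_b\mathbf c_b(1,\dots,1)=A'(b)<0$ on $K$. Hence, on a fixed small cube, the densities lie in a compact subset of $(0,\infty)$ and $|\mathbf c_a-\mathbf c_b|\ge c|a-b|$. This proves (1).

(2) For $0<b\le a$,
$$M(b)=\log A(b)+d(1-b)+(1/b-d)J(b),\qquad J(b)=P\log s_b .$$
Put $\rho_b=\sum u_j^bt_j/s_b$ and $\sigma_b=\sum u_j^bt_j^2/s_b\le\lambda\rho_b$. On the support of $P$, the inequality $1-e^{-x}\ge x/(1+x)$ gives
$$s_b\ge s_b-s_a\ge(a-b)\sum_ju_j^bt_j/\lambda,$$
that is, $(a-b)\rho_b\le\lambda$. For $b<a$ we may therefore differentiate under the integral:
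$$J'=-P\rho_b,\qquad J''=P\sigma_b-P\rho_b^2 .$$
Since $s_b\le u_j^b$ for every $j$, we have $\partial_b\rho_b=\rho_b^2-\sigma_b\ge0$.

Suppose $\kappa>1$, so that $1/a-d>0$. For $b$ near $a$, both $\rho_b$ and $\sigma_b$ are at most $C/s_a$, which is integrable. By monotonicity, $P\rho_b^2$ has a limit in $(0,\infty]$. As $b\uparrow a$, it follows that $M'$ has a finite limit and $M''$ has a limit in $[-\infty,\infty)$. By (1), either $M'(a-)>0$, or $M'(a-)=0$ and $M''(a-)<0$. Both cases give the claim.

Suppose $\kappa=1$, so that $a=1/d$. Dominated convergence gives $(a-b)P\rho_b\to0$. Since $s_a$ is Beta$(1,d)$, we have $J(a)=-\sum_{k\le d}1/k$. Also $A'(a)/A(a)=d(d-1)-d^2\sum_{k<d}1/k$. Hence
$$M'(a-)=A'(a)/A(a)-d-d^2J(a)=d(d-1)>0 .\qquad∎$$

**Lemma 6.5.** *Assume $\kappa>2$ and (C.2). Then $\iota=\psi-P\psi+\sum_jW_j(u_j)$ is centered and square integrable under $P$. If $g$ is bounded and $\widehat b-a=O_P(n^{-\eta})$, then*
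$$\sqrt n(\widehat b-a)=S^{-1}\sqrt n\,P_n\iota+o_P(1).$$
*The same implication holds for $g=\log$ on the event $E_n=\{b_n>a\}$.*

**Proof.** It suffices to argue with $R$ fixed, on the events of Lemma 6.1 and Lemma 6.2(3), whose probabilities are arbitrarily close to one. Let $\chi=\partial_b^2f(\ell_b)$ at $b=a$, and set $\psi=\chi=0$ where $s_a\le0$.

*Step 1: bounds.* Where $s_a>0$, (6.3) gives $u_j^at_j\le Cm^a\lambda$ and $u_j^a(1-u_j)\le Cm^a$ for every $j$. Differentiating (6.1), we obtain at $b=a$
$$|\partial_b^k\ell_b|\le C(\lambda/r)^k\quad(k=1,2,3),\qquad u_j(1-u_j)|\partial_j\psi|\le C\lambda/r^2 .\tag{6.6}$$
The constants are locally uniform in $a$. Fix $\omega\in(2,\min(3,\kappa))$ and put $w=r^{-\omega}(1+|\log r|)$ where $s_a>0$, and $w=0$ elsewhere. By (6.2), $Pw<\infty$. Parts (1) and (3) of Lemma 6.2 then give
$$\widehat P_nw=O_P(1).\tag{6.7}$$

*Step 2: expansion of the empirical term.* Let $b=a+\delta$ with $|\delta|\le n^{-\eta}$. A point $\widehat U_i$ with $s_a(\widehat U_i)\le0$ has a corner index. By Lemma 6.2(1), with probability tending to one, it contributes $g(0)$ for all these $\delta$.

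At the other pseudo-observations, $\lambda\le CL$. Consider the remainder
$$\Delta=f(\ell_b)-f(\ell_a)-\delta\psi-\delta^2\chi/2 .$$
If $|\delta|\le cr/L$ with $c$ small, then $u_j^b\asymp u_j^a$ and $s_b\asymp s_a$. The first bounds in (6.6) thus persist between $a$ and $b$, and Taylor's formula gives $|\Delta|\le C(L|\delta|/r)^\omega$.

If $|\delta|>cr/L$, then $|\delta\psi|+\delta^2|\chi|\le C(L|\delta|/r)^\omega$. Also $f(\ell_b)-f(\ell_a)\le C(L+|\log r|)$. This is clear for bounded $g$, and for $g=\log$ it follows from (6.1) and $b<1/d$.

In both cases $\Delta\le CL^4|\delta|^\omega w$. By (6.7), the average remainder is at most $o_P(1)\delta^2$, uniformly in $|\delta|\le n^{-\eta}$. Moreover, (6.7) shows that the largest value of $1/r$ at these points is $O_P(n^{1/\omega})$. For $\delta=O_P(n^{-1/2})$, only the first case therefore occurs with probability tending to one, and the bound is two-sided.

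*Step 3: expansion of the integral term.* Put $Q(b)=\int_I G(\mathbf c_b)\,d\mathbf u$, and let dots denote derivatives in $b$. Near $a$ we have $1/b-d>1$. So, for fixed $\mathbf u$, the derivative $\partial_bG(\mathbf c_b)=f'(\ell_b)\dot\ell_b\mathbf c_b$ is absolutely continuous across $b=\tau(\mathbf u)$. Its own derivative is
$$\{(f'+f'')(\ell_b)\dot\ell_b^2+f'(\ell_b)\ddot\ell_b\}\,\mathbf c_b .$$
By (6.2) and (6.6), with $b$ in place of $a$, the expression in braces has bounded moments of order $\omega/2>1$ under $\mathbf c_b$. Since $b\mapsto\mathbf c_b$ is continuous in $L^1$, these second derivatives are uniformly integrable, and hence continuous in $L^1$. Thus $Q$ is $C^2$ near $a$, with
$$Q'(a)=P\psi,\qquad Q''(a)=P\chi+S,\qquad 0<S<\infty .$$

*Step 4: the rank statistics.* The corner indices contribute $O_P(L^2/n)$ to the averages of $\psi$ and $\chi$, under both $P_n$ and $\widehat P_n$. For the other indices, $|\chi(\widehat U_i)|\le C(\lambda/r)^2(U_i)$, and this envelope is integrable. Since $\chi$ is uniformly continuous on compact subsets of $\{s_a>0\}$, we get $\widehat P_n\chi\to P\chi$ in probability.

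For $\psi$ we follow the linearization of Ruymgaart, Shorack and van Zwet (1972). The mean value theorem gives points $\mathbf v_i\in[U_i,\widehat U_i]$ such that
$$\sqrt n(\widehat P_n-P_n)\psi=\sum_j\frac1n\sum_{i\text{ non-corner}}\partial_j\psi(\mathbf v_i)\,\sqrt n(\widehat U_{ij}-U_{ij})+o_P(1).$$
Let $\alpha_{nj}$ be the uniform empirical process of the $j$th coordinate. It is classical that $\sup_t|\alpha_{nj}(t)|/\{t(1-t)\}^{1/3}=O_P(1)$. We have $\sqrt n(\widehat U_{ij}-U_{ij})=\alpha_{nj}(U_{ij})+O(n^{-1/2})$, and $U_{ij}(1-U_{ij})\ge c/n$ by Lemma 6.1. By (6.6), the summands are therefore uniformly bounded by $O_P(1)h_j(U_i)$, where
$$h_j=\lambda(1-B_j)^{-2}\{u_j(1-u_j)\}^{-2/3}.$$
By (6.2), $h_j/\lambda$ has a moment of some order greater than one. Since $\lambda$ has all moments, $Ph_j<\infty$.

The contribution from outside a large compact subset of $\{s_a>0\}$ is thus arbitrarily small. On that subset, uniform continuity allows us to replace $\mathbf v_i$ by $U_i$. Asymptotic tightness of $\alpha_{nj}$ in the uniform norm and the law of large numbers then allow us to replace $P_n$ by $P$. The $j$th term is therefore
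$$\int\partial_j\psi(\mathbf u)\,\alpha_{nj}(u_j)\,dP+o_P(1)=n^{-1/2}\sum_iW_j(U_{ij})+o_P(1).$$
Each $W_j$ is centered, and $\|W_j\|_2\le C\,Ph_j$ by Minkowski's inequality. Also $P\psi^2<\infty$ by (6.6). This proves the assertion on $\iota$, and shows that
$$V_n:=(\widehat P_n-P)\psi=P_n\iota+o_P(n^{-1/2}).$$

*Step 5: conclusion.* Uniformly in $|\delta|\le n^{-\eta}$,
$$M_n(a+\delta)-M_n(a)\le\delta V_n-\{S+o_P(1)\}\delta^2/2,$$
and the expansion is an equality when $\delta=O_P(n^{-1/2})$. Comparing $M_n(\widehat b)$ with $M_n(a)$ gives $\widehat b-a=O_P(n^{-1/2})$. Comparing it with $M_n(a+V_n/S)$ then gives $\widehat b-a=V_n/S+o_P(n^{-1/2})$. ∎

**Proof of Theorem 3.1.** (1) The criterion is finite for $b<b_n$ and equals $-\infty$ for $b>b_n$. By Lemma 6.2, $b_n\to a$ in probability, so $\widetilde b\le b_n$ with probability tending to one.

If $\kappa<1$, then $b_n>1/d$ with probability tending to one. In that case $M_n(b_n)=+\infty$ and $\widetilde b=b_n$, so Lemma 6.2(2) gives the result.

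Let $\kappa\ge1$. We first note that
$$0<b<b'\le1,\quad s_{b'}(\mathbf u)\ge0\quad\Longrightarrow\quad s_b(\mathbf u)\ge(b'-b)\,m/(2d).$$
Indeed, if $m^{b'}\ge1-1/(2d)$, then $s_b\ge1/2$. Otherwise $|\log m|\ge1/(2d)$, and $s_b\ge m^b-m^{b'}\ge(b'-b)m|\log m|$.

Apply this with $b'=\min(a,b_n)$ and $b=b^*:=b'-1/n$. By (6.1) and the monotonicity of $\mathbf C_b$, with probability tending to one we have $|\ell_b(\widehat U_i)|\le CL$ for all $i$ and all $b\in K$ with $b\le b^*$. Truncate $\ell_b$ at $\pm CL$ and integrate Lemma 6.3 over the levels. The truncation error under $P$ is polynomially small by (6.5). Hence
$$\sup_{b\in K,\ b\le b^*}|M_n(b)-M(b)|=O_P(n^{-\eta}).$$
On the event $\widetilde b\le b^*$, it follows that $M(b^*)-M(\widetilde b)\le O_P(n^{-\eta})$. Since $M(b^*)\to M(a)$, Lemma 6.4(1) gives $\widetilde b\to a$ on this event. Lemma 6.4(2) then gives $(b^*-\widetilde b)^2=O_P(n^{-\eta})$.

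Next, for $b>a$ we have $s_b\le u_1^a(u_1^{b-a}-B_1)$. Restricting to $u_1\le1/2$ and using (6.2), we get $P(\mathbf c_b=0)\ge c(b-a)^\kappa$. But $\widehat P_n(\mathbf c_b=0)=0$ for $b<b_n$. By Lemma 6.3, $(b_n-a)_+=O_P(n^{-\eta})$. Altogether,
$$\widetilde b=\min(a,b_n)+O_P(n^{-\eta})=b_n+O_P(n^{-\eta}),\tag{6.8}$$
and Lemma 6.2(2) completes the proof.

(2) The first term in (3.1) is positive with positive probability, so $p>0$. Write $\Gamma_k=\Gamma_{1k}$, and let $q_k$ be the conditional probability, given this process, that $\beta_{1k}>(k/\Gamma_k)^a$. Then
$$1-p=\Big(\mathbb E\prod_{k\ge1}(1-q_k)\Big)^d .$$
Each $q_k$ is less than one, and $q_k\asymp(\Gamma_k/k-1)_+^\kappa$ for large $k$. The product is thus positive exactly when $\sum_k(\Gamma_k/k-1)_+^\kappa<\infty$.

For $\kappa>2$, this series converges almost surely by the law of the iterated logarithm, so $p<1$.

For $\kappa\le2$, it suffices to prove divergence with exponent $2$. By Donsker's theorem,
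$$\sum_{k=N}^{2N}(\Gamma_k/k-1)_+^2\ \xrightarrow{\ d\ }\ \int_1^2(\mathbb B_t)_+^2\,t^{-2}\,dt,$$
where $\mathbb B$ is a standard Brownian motion. The limit is not almost surely zero, so the series cannot converge almost surely. By the Hewitt–Savage law it diverges almost surely, and $p=1$.

(3) By parts (1) and (3) of Lemma 6.2,
$$\lim_{R\to\infty}\limsup_n\Pr\big(E_n\,\triangle\,\{Z_{n,R}<0\}\big)=0 .\tag{6.9}$$
Since $\Pr(Z_R<0)\downarrow1-p$, we get $\Pr(E_n)\to1-p$. On $E_n$, (6.8) shows that Lemma 6.5 applies.

It remains to check that $\sqrt nP_n\iota$ is asymptotically independent of $E_n$. The variable $Z_{n,R}$ depends only on the corner observations. Given these, the others are independent with law $P(\,\cdot\mid m>R/n)$. By the Cauchy–Schwarz inequality,
$$P\big(|\iota|\,\mathbb 1_{\{m\le R/n\}}\big)=o(n^{-1/2}).$$
So both the corner terms and the shift of the conditional mean are negligible in $\sqrt nP_n\iota$. Lindeberg's theorem gives the conditional limit $\mathcal N(0,P\iota^2)$. With (6.9), this proves the assertion on $E_n$.

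Finally, for $z>0$, the event $\{L(a-b_n)>z\}$ lies in the complement of $E_n$. On it, $\sqrt n(a-\widetilde b)\ge z\sqrt n/L\to\infty$. The lower limit of its probability is at least $\Pr(Z>z)$, which tends to $p$ as $z\downarrow0$. ∎

**Proof of Theorem 3.2.** (1) The criterion is finite for $b<b_n$ and equals $-\infty$ for $b>b_n$. Thus $\widehat\theta_n-\theta_T\ge a-b_n$ with probability tending to one, and Lemma 6.2(2) applies.

(2) Let $b_1=\max K$, and take $b_0$ with $\max(a,1/d)<b_0<b_1$. The open set $\{b_0<\tau<b_1\}$ has positive $P$-measure. It therefore contains some $\widehat U_i$ with probability tending to one. At $b=\tau(\widehat U_i)$, one term of $M_n(b)$ is $+\infty$ and none is $-\infty$. Hence the largest $\tau(\widehat U_i)$ in $K$ is a maximizer, and it converges in probability to $b_1$.

(3) We have $g(x)-g(0)=\int_0^\infty\mathbb 1_{\{x>y\}}g'(y)\,dy$, with $g'$ integrable. Lemma 6.3 gives $\sup_K|M_n-M|=O_P(n^{-\eta})$, and Lemma 6.4(1) gives the rate.

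(4) Combine (3), Lemma 6.5 and the central limit theorem. ∎
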